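# Prevalence Limits for Edited Watermarked Text: What the Power Envelope Loses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A power envelope turns a watermark into bounds on the share of a corpus that a language model wrote. It also discards information, and Ye (2026), who introduced it, left open how much. We answer this for $N$ documents with $n$ scored positions each. The envelope estimates the share consistently exactly when the retention floor is much larger than $\{n\min(n,\log N)\}^{-1/2}$. For green-list watermarks nothing better is possible: at every $N$, $n$ and retention floor, using all pivots and the full mechanism reduces the minimax error by at most a constant factor. For Gumbel-max the required floor can be divided by a factor of exact order

$$D=\min\Big\{n,\ \log\log N+\sqrt{\frac{\log N}{\log(e+n^2/\log N)}}\Big\}.$$

Thus the mechanism identifies the share at retention $n$ times smaller than the envelope does, but a corpus of polynomial size delivers only a factor $\log\log N$ of that gain. The lower bound uses a vanishing fraction of documents whose next-token distributions react to earlier pivots. They make a corpus that is almost entirely human indistinguishable from one that is entirely watermarked.

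## 1 Introduction

An auditor with a watermark key can ask what share of a corpus came from the watermarked model. Editing makes this difficult, since a document that has lost its signal looks human. Ye (2026) assumes that every watermarked document retains signal at rate at least $\varepsilon_{\min}$ and that no next-token distribution is too concentrated. These conditions define a *mechanism class*. The analysis then keeps one consequence of them: the power of each document's $p$-value exceeds a computable envelope.

The resulting identified set is sharp for the *relaxed class* of all alternatives above the envelope. A numerical comparison on two processes found little difference between the classes, but the general question was left open (Ye, 2026, Appendices B and C). We determine how far the bounds can be improved by an auditor who uses every pivot and every constraint of the mechanism.

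**Contributions.**

1. **The gap in identification** (Section 3). For Gumbel-max we compute the largest width of the identified set in both classes. It vanishes when $\varepsilon_{\min}\gg n^{-1}$ in the relaxed class and when $\varepsilon_{\min}\gg n^{-2}$ in the mechanism class.
2. **No gap for green-list watermarks** (Section 4.1). One explicit quantity gives the minimax error of both classes up to constants, at all sample sizes.
3. **The gap in estimation for Gumbel-max** (Section 4.2). This is the main result. Matching bounds show that the gain is of order $D$, whatever the relative growth of $N$ and $n$.
4. **The role of feedback** (Section 4.3). If next-token distributions may depend on earlier tokens but not otherwise on earlier pivots, the gain rises to $\log N$ for both schemes, provided $\log N\le n^{1/3}$.

**Related work.** Ye (2026) supplies the model and the envelope, using the least-favourable distribution of Li et al. (2025a), and shows that a known token-level alternative identifies $n$ moments of the retention rate. Han and Hashimoto (2026) estimate prevalence with a purpose-built watermark and no edits. Within one document, Li et al. (2025b) show that small Gumbel-max pivots identify the retention rate while green-list pivots do not; our estimator multiplies copies of their small-pivot statistic. Chai and Wang (2026) study the sample complexity of that problem. Our Lemma 3 is a variant of their Proposition 1, with four-token supports and a bounded remainder. These two papers concern one retention rate, whereas we need high moments of a distribution of rates. Chebyshev polynomials and moment matching are standard for such functionals (Wu and Yang, 2019; Carpentier et al., 2021). Section 4.3 adapts the approach used for noisy population recovery (Polyanskiy et al., 2017; De et al., 2017). The green-list alternatives are adaptively biased coins in the sense of Santha and Vazirani (1986), and clipping a likelihood ratio goes back to Huber (1965). The new parts are the clipped alternative inside the green-list class and the matching constructions that determine how many moments remain estimable under feedback.

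## 2 Setup

**Watermarks and pivots.** Fix a vocabulary with $|V|\ge4$ and an entropy budget $\delta\in(0,\frac12]$. A next-token distribution (NTP) $P$ is *admissible* if $\max_wP(w)\le1-\delta$. A pivot has law $F_0$ in human text and $F_{1,P}$ in unedited watermarked text.

- *Gumbel-max* (Aaronson, 2023). $F_0$ is uniform, and $F_{1,P}$ has density $g_P(y)=\sum_{w:P(w)>0}y^{1/P(w)-1}$. Given the emitted token $w$, the pivot has distribution function $y^{1/P(w)}\le y^{1+\delta}$.
- *Green list*, or KGW (Kirchenbauer et al., 2023). A uniformly random set of $\gamma|V|$ tokens receives a logit bonus $b>0$, with $\gamma\in(0,1)$ and $b$ fixed. Here $F_0=\mathrm{Bern}(\gamma)$ and $F_{1,P}=\mathrm{Bern}(\mu(P))$, where $\mu(P)=\mathbb E[e^bS/\{1+(e^b-1)S\}]$ and $S$ is the green mass.

**Documents with unknown edits.** A human document has $n$ independent null pivots; we write $\mathbb P_0$ and $\mathbb E_0$ for this law.

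**Definition 1 (Mechanism class).** A law of $(Y_1,\dots,Y_n)$ belongs to $\mathcal M$ if, for some filtration,

$$Y_t\mid\mathcal F_{t-1}\ \sim\ (1-\varepsilon)F_0+\varepsilon F_{1,P_t}.\tag{1}$$

Here $Y_t$ is $\mathcal F_t$-measurable, $\varepsilon\in[\varepsilon_{\min},1]$ is $\mathcal F_0$-measurable, and $P_t$ is admissible and $\mathcal F_{t-1}$-measurable.

This is Definition 1 of Ye (2026) without substitutions. Allowing them enlarges the class, so our lower bounds persist. Human documents satisfy (1) with $\varepsilon=0$.

**The relaxed class.** Let $p$ be the upper-tail $p$-value of $\sum_t-\log(1-Y_t)$ for Gumbel-max, or the randomized one of $\sum_tY_t$ for KGW. The envelope $h$ is its distribution function when $\varepsilon=\varepsilon_{\min}$ and $P_t\equiv P^*=(1-\delta,\delta,0,\dots)$. Every law in $\mathcal M$ gives a $p$-value distribution $G\ge h$ (Ye, 2026, Propositions 1 and 2). In the relaxed class $\mathcal E$, the auditor observes $p$ and knows only that $G\ge h$.

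**Target.** A *source* is a share $\pi$ together with a watermarked law $G$. We observe $N$ independent documents from $(1-\pi)\mathbb P_0+\pi G$. The minimax error over a class $\mathcal C$ is

$$R(\mathcal C)=\inf_{\hat\pi}\ \sup_{\pi\in[0,1],\,G\in\mathcal C}\mathbb E|\hat\pi-\pi|,$$

so $R(\mathcal M)\le R(\mathcal E)\le\frac12$. The realized share differs from $\pi$ by at most $N^{-1/2}$ in mean, so it has the same consistency thresholds.

We use two standard bounds. If $\mathbb E_0\phi=1$, one minus the corpus average of $\phi$ has error at most

$$|\mathbb E_G\phi|+(\mathbb E\phi^2/N)^{1/2}.\tag{2}$$

If two sources give corpora at total variation distance $\mathrm{TV}$, then

$$R\ge\tfrac12|\pi-\pi'|(1-\mathrm{TV}).\tag{3}$$

Limits are along arbitrary sequences of $(N,n,\varepsilon_{\min})$ with $N,n\to\infty$. Throughout,

$$\lambda=\log N,\qquad \ell=\min(n,\lambda),\qquad \Lambda=\sqrt{n\ell},\qquad H=\log(e+n^2/\lambda),$$

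so that $D=\min\{n,\log\lambda+\sqrt{\lambda/H}\}$.

## 3 Identification

We record the classical Chebyshev facts that we need. Omitted proofs are in Appendix A.

**Lemma 1 (Chebyshev polynomials).** Let $0<s<a$, $k\ge1$ and $u=k\operatorname{artanh}\sqrt{s/a}$.

(i) There is a polynomial $q(x)=\prod_{j\le k}(1-x/x_j)$, with all $x_j\in[s,a]$, such that $|q|\le1/\cosh2u$ on $[s,a]$. If $s\le a/2$, then also

$$|q(x)|\le\frac{e^{3kx/a}}{\cosh 2u}\quad(x\ge s),\qquad q(-x)\le(6+8x/a)^k\le6^ke^{3kx/a}\quad(x\ge0).$$

(ii) There are probability measures $\nu_+$ on $[s,a]$ and $\nu_-$ on $\{0\}\cup[s,a]$ with equal moments up to order $k$ and $\nu_-\{0\}=\operatorname{sech}^2u$.

Let $W(\mathcal C)$ be the largest difference between the shares of two sources with the same observed law.

**Theorem 1 (Widest identified set).** For Gumbel-max and $0<\varepsilon_{\min}<1$,

$$W(\mathcal E)=(1-\varepsilon_{\min})^n,\qquad W(\mathcal M)=\operatorname{sech}^2\!\big(n\operatorname{artanh}\sqrt{\varepsilon_{\min}}\big).$$

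*Proof.* Put $w=(1-\varepsilon_{\min})^n$. Equating the upper tails of two mixtures in $\mathcal E$ gives $|\pi-\pi'|\le\{1-h(t)\}/(1-t)$. As $t\to1$, the event $p>t$ forces every pivot to zero, where the least-favourable joint density tends to $w$. Hence $W(\mathcal E)\le w$. That density is everywhere at least $w$, so $G(t)=\{h(t)-wt\}/(1-w)$ is a distribution function. It dominates $h$, and the sources $(1,h)$ and $(1-w,G)$ have the same law.

In $\mathcal M$,

$$1-\varepsilon\ \le\ \tau^{-1}\mathbb P(Y_t\le\tau\mid\mathcal F_{t-1})\ \le\ 1-\varepsilon+\varepsilon\tau^\delta.\tag{4}$$

Therefore $\tau^{-k}\mathbb P(Y_1,\dots,Y_k\le\tau)\to\mathbb E(1-\varepsilon)^k$ as $\tau\to0$, with human documents counted at $\varepsilon=0$. The first $n$ moments are thus identified, without a reference sample.

Apply Lemma 1 with $(s,a,k)=(\varepsilon_{\min},1,n)$. Equating $\mathbb Eq(\varepsilon)$ for two sources gives
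$$|\pi-\pi'|\cosh2u\le\pi+\pi'\le2-|\pi-\pi'|,$$
that is, $|\pi-\pi'|\le\operatorname{sech}^2u$. For equality, take $\varepsilon\sim\nu_\pm$ and a constant NTP. The pivot density is a polynomial of degree $n$ in $\varepsilon$, so the two laws agree. ∎

## 4 Bounds on the minimax error

### 4.1 The envelope and green-list watermarks

Let $L=h'(p)$ be the envelope's likelihood ratio, and define

$$w_N=\max\{w\in[0,1]:\ \mathbb E_0(w-L)_+^2\le1/N\}.$$

For KGW, let $[\Delta_-,\Delta_+]$ be the range of $\mu(P)-\gamma$ over admissible NTPs. The minimum is positive and attained at $P^*$ (Ye, 2026, Lemma 4). By strict concavity in $S$, the uniform NTP gives the maximum, which is strictly larger. Thus $\kappa=1-\Delta_-/\Delta_+\in(0,1)$. For $\gamma=0.5$, $b=2$, $\delta=0.2$ and a large vocabulary, $\kappa\approx0.6$.

**Theorem 2 (Finite-sample error).** For all $N$, $n$ and $\varepsilon_{\min}$, both schemes satisfy $w_N/20\le R(\mathcal E)\le2w_N$. For KGW,

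$$\kappa w_N/20\ \le\ R(\mathcal M)\ \le\ R(\mathcal E)\ \le\ 2w_N.$$

The upper bound uses the score $(w_N-L)_+$, which weights the documents that look least watermarked. The lower bound replaces $L$ by a multiple of $L-\kappa\min(L,w_N)$. For KGW this altered law can be generated one position at a time with admissible NTPs.

The next lemma gives a score whose mean decreases exponentially in the retention rate.

**Lemma 2 (Damping).** There is a constant $c_1\in(0,\frac14]$ such that, for $n/2\le n_1\le n$, some function $\phi_0\ge0$ of the first $n_1$ pivots satisfies $\mathbb E_0\phi_0=1$ and, under (1) with $\varepsilon\in[0,1]$,

$$\mathbb E[\phi_0\mid\mathcal F_0]\le e^{-c_1\Lambda\varepsilon},\qquad \mathbb E[\phi_0^2\mid\mathcal F_0]\le N^{1/4}e^{-2c_1\Lambda\varepsilon}.$$

When $n_1=n$, it is a nondecreasing function of $p$.

**Corollary 1.** For both schemes, $R(\mathcal E)\to0$ if and only if $\varepsilon_{\min}\Lambda\to\infty$. For KGW the same is true of $R(\mathcal M)$.

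### 4.2 Gumbel-max: the exact order of the gain

**Theorem 3 (Consistency threshold).** For Gumbel-max,

$$R(\mathcal M)\to0\quad\Longleftrightarrow\quad\varepsilon_{\min}\,\Lambda D\to\infty.$$

If $\varepsilon_{\min}\Lambda D\to0$, there are sources with shares $1$ and $o(1)$ whose corpora have total variation distance $o(1)$. In particular, $R(\mathcal M)\to\frac12$.

When $N$ is at most polynomial in $n$, we have $D\asymp\log\log N$. The full factor $n$ of Theorem 1 requires $\log N$ of order $n^2$. Table 1 restates the thresholds as corpus sizes.

*Table 1. With $\varepsilon_{\min}=n^{-\beta}$, consistent estimation is possible exactly when $\log N$ divided by the entry tends to infinity.*

| | $\frac12<\beta<1$ | $1\le\beta<\frac32$ | $\frac32\le\beta<2$ | $\beta\ge2$ |
|---|---|---|---|---|
| Envelope, or KGW mechanism | $n^{2\beta-1}$ | impossible | impossible | impossible |
| Gumbel-max mechanism | $n^{\beta-1/2}\sqrt{\log n}$ | $n^{\beta-1/2}\sqrt{\log n}$ | $n^{2\beta-2}\log n$ | impossible |

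The factor $D$ is the order of the number of moments of $\varepsilon$ that the auditor can use. By (4), no change of NTP imitates a change of retention exactly. The lower bound rests on an approximate imitation. Let $\mathcal G$ be the convex hull of the densities $g_P$ for which $P$ has at most four nonzero entries, each at most $\frac12$. It contains $g_0(y)=2y$. Put $\xi=g_0-1$.

**Lemma 3 (Imitating a change of retention).** Let $C_0=50$. For every $\theta\ge1$ there are $g^+,g^-\in\mathcal G$ and $0<A\le e^{C_0\theta}$ such that $\rho=\xi-A(g^+-g^-)$ satisfies

$$\textstyle\int_0^1\rho=0,\qquad\|\rho\|_\infty\le2,\qquad\|\rho\|_2\le e^{-\theta}.$$

The proof of Theorem 3 applies this lemma once per moment. A discrepancy between two sources in moment $j+1$ of $\varepsilon$ creates a discrepancy in moment $j$ at the next position. Changing the NTPs of a few documents cancels all but the remainder $\rho$. The smaller discrepancy in moment $j$ permits a larger $A$, and hence a better cancellation, in moment $j-1$. After order $D$ rounds, the discrepancy in moment zero, which is the observed density, is $o(1/N)$.

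### 4.3 Token-driven NTPs

Let $\mathcal T\subset\mathcal M$ consist of the following mechanisms. Each $P_t$ is a function of $\mathcal F_0$ and the previously generated tokens, and every token uses a fresh key draw. Independent coins of bias $\varepsilon$ select the retained positions, and the other positions receive independent null pivots.

**Proposition 1 (No feedback).** Suppose $\log N\le n^{1/3}$. For both schemes, $R(\mathcal T)\to0$ if and only if $\varepsilon_{\min}\Lambda\log N\to\infty$.

## 5 Discussion

**What can be improved.** For KGW, a better analysis of the same mechanism class can change the worst-case error only by a constant. For Gumbel-max, the identified set greatly overstates what a corpus of polynomial size can reveal. Proposition 1 locates a larger gain for such corpora, obtained by excluding dependence of the NTPs on earlier key draws.

**Limitations.** The lower bounds for $\mathcal M$ use that dependence. Ye's class permits it, but we do not claim that deployed models behave this way. The auditor here observes only pivots; full key vectors can carry more information (Chai and Wang, 2026). The upper bounds assume an exact null, a common length and no substitutions. Theorem 3 concerns small retention floors, and its constants are not optimized. We have not determined the threshold for $\mathcal T$ beyond $\log N=n^{1/3}$.

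## Appendix A: Proofs

In asymptotic arguments, inequalities are asserted for all sufficiently late terms of the sequence. The definitions give

$$D\to\infty,\qquad D\le2\sqrt\lambda,\qquad D\le\ell\le\Lambda\le e^HD.$$

The last inequality uses $n\sqrt{H/\lambda}\le\sqrt{He^H}\le e^H$.

If $\zeta_1,\dots,\zeta_n$ are martingale differences bounded in absolute value by $B$, then

$$\mathbb P\Big(\max_t\Big|\sum_{s\le t}\zeta_s\Big|>3B\Lambda\Big)\le2N^{-4}.\tag{5}$$

This is the Azuma–Hoeffding inequality when $\lambda\le n$, and it is trivial otherwise. If the conditional variances sum to at most $v$, the same maximum exceeds $\sqrt{2vx}+Bx$ with probability at most $2e^{-x}$ (Freedman, 1975).

### Proof of Lemma 1

Let $C(x)=T_k\{(a+s-2x)/(a-s)\}$, where $T_k$ is the Chebyshev polynomial. Then $C(0)=\cosh2u$. Take $q=C/C(0)$. Part (i) follows from $|T_k|\le1$ on $[-1,1]$, from $|T_k(v)|\le(2|v|)^k$ for $|v|\ge1$, and from $8v\le e^{3v}$ for $v\ge1$.

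For (ii), interpolate at the $k+1$ points $y_j\in[s,a]$ where $|C|=1$. Every polynomial $f$ of degree at most $k$ satisfies $f(0)=\sum_jl_jf(y_j)$, and the Lagrange weight $l_j$ has the sign of $C(y_j)$. Taking $f=1$ and $f=C$ gives $\sum l_j=1$ and $\sum|l_j|=\cosh2u$. The measures $\sum(l_j)_+\delta_{y_j}$ and $\delta_0+\sum(l_j)_-\delta_{y_j}$ therefore have equal moments and mass $\cosh^2u$. Normalize them. ∎

### Proof of Theorem 2

The ratio $L$ is nonincreasing in $p$. For KGW this is the monotone likelihood ratio of the binomial. For Gumbel-max, given their sum $T$, the null scores are $T$ times a uniform point $(z_t)$ of the simplex. Hence $L$ is the average of $\prod_t\{1-\varepsilon_{\min}+\varepsilon_{\min}g_{P^*}(1-e^{-Tz_t})\}$, which increases in $T$.

*Upper bound.* Write $w=w_N$. We may assume $w<1$, so $\mathbb E_0(w-L)_+^2=1/N$ and $\mathbb E_0(w-L)_+\ge1/(Nw)$. The score $\phi=(w-L)_+/\mathbb E_0(w-L)_+$ is nondecreasing in $p$. Since $G(t)\ge h(t)\ge t$,

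$$0\le\mathbb E_G\phi\le\mathbb E_0L\phi\le w,\qquad\mathbb E_G\phi^2\le\mathbb E_0\phi^2\le Nw^2.$$

Now (2) gives $R(\mathcal E)\le2w$.

*Lower bound.* Fix $c\in(0,1)$ and put $m=\mathbb E_0\min(L,w)\ge w-N^{-1/2}$. Let $G'$ have density $\{L-c\min(L,w)\}/(1-cm)$. Dividing this by $L$ gives a nondecreasing function of $L$, so $G'\in\mathcal E$.

Compare the source $(\frac12,h)$, which has density $(1+L)/2$, with $(\frac{1-cm}2,G')$. The densities differ by $\frac c2\{m-\min(L,w)\}$, so

$$\chi^2\le\tfrac12\operatorname{Var}_0\min(L,w)\le1/(2N).$$

By Pinsker's inequality the corpora have $\mathrm{TV}\le\frac12$, and (3) gives $R\ge cm/8$. Keeping $h$ and changing the share from $\frac12$ to $\frac12+(8N)^{-1/2}$ also gives $\chi^2\le1/(2N)$, so $R\ge N^{-1/2}/12$. Together these imply $cw\le20R$. For $\mathcal E$, let $c\uparrow1$.

*Membership in the KGW class.* It remains to show that $G'$, viewed as a law of the pivots, lies in $\mathcal M$ when $c=\kappa$. Put $\theta=\varepsilon_{\min}\Delta_-$. The ratio $L$ is a product of factors $r_+=1+\theta/\gamma$ at green positions and $r_-=1-\theta/(1-\gamma)$ at red ones. Let $Z$ be the product of the factors after position $t$, and set

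$$\Phi_t(x)=\mathbb E_0[xZ-\kappa\min(xZ,w)].$$

This function has slope at most $1$, and $\Phi_t(x)/x$ is nondecreasing and at least $1-\kappa$.

Suppose the first $t-1$ factors have product $x$. Under $G'$, the odds that position $t$ is green are $\gamma\Phi_t(xr_+)/\{(1-\gamma)\Phi_t(xr_-)\}$. They are at least $\gamma r_+/\{(1-\gamma)r_-\}$, so the green probability is at least $\gamma+\theta$. Its excess over $\gamma$ equals

$$\frac{\gamma(1-\gamma)\{\Phi_t(xr_+)-\Phi_t(xr_-)\}}{\Phi_{t-1}(x)}\le\frac{x\theta}{(1-\kappa)x}=\varepsilon_{\min}\Delta_+.$$

An admissible $P_t$ therefore produces it with $\varepsilon=\varepsilon_{\min}$. ∎

### Proof of Lemma 2

The mean of a retained pivot exceeds its null mean by at least a constant $\Delta_0\in(0,1]$, even given the emitted token. For Gumbel-max, take $\Delta_0=\delta/5\le\int_0^1(y-y^{1+\delta})\,dy$. For KGW, couple a list containing the token $w$ to the list obtained by exchanging $w$ for a uniform nonmember. The exchange lowers the green mass by at most $1-\delta$. Emitting $w$ thus multiplies its odds of being green by at least $e^b/\{1+(e^b-1)(1-\delta)\}>1$.

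Put $z=\frac12\sqrt{\ell/n}$. Let $\phi_0$ be the product over $t\le n_1$ of $1-z(Y_t-\gamma)$ for KGW, or of $(1+z)(1-Y_t)^z$ for Gumbel-max. For Gumbel-max, if $F$ is the conditional distribution function of $Y_t$ and $0<s\le1$, then

$$\mathbb E[(1+s)(1-Y_t)^s\mid\mathcal F_{t-1}]=s(1+s)\int_0^1F(y)(1-y)^{s-1}dy\le1-s\varepsilon\Delta_0.$$

Apply this at $s=z$ and $s=2z$, and expand directly for KGW. Each factor has conditional mean at most $e^{-z\varepsilon\Delta_0}$ and second moment at most $e^{z^2-2z\varepsilon\Delta_0}$. Since $n_1z\ge\Lambda/4$ and $nz^2\le\lambda/4$, we may take $c_1=\Delta_0/4$. The product decreases in the test statistic, which gives the last claim. ∎

### Proof of Corollary 1

Take $n_1=n$ in Lemma 2. By monotonicity its bounds at $\varepsilon_{\min}$ extend to every $G\ge h$, so (2) proves sufficiency.

Suppose $\varepsilon_{\min}\Lambda$ is bounded along a subsequence. The least-favourable likelihood ratio of the pivots is $\tilde L=\prod_t(1+\varepsilon_{\min}\zeta_t)$, where the $\zeta_t$ are bounded, independent and centred under $\mathbb P_0$. Use (5) and $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$. They give a constant $w\in(0,1)$ with $\mathbb P_0(\tilde L<w)\le2N^{-4}$. Since $L=\mathbb E_0[\tilde L\mid p]$, Jensen's inequality gives $\mathbb E_0(w-L)_+^2\le2N^{-4}$. Thus $w_N\ge w$, and Theorem 2 applies. ∎

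### Proof of Lemma 3

For $s\in[1,2]$, put $v=1/(1+s)$. The NTPs $(\frac v2,\frac v2,\frac{1-v}2,\frac{1-v}2)$ and $(v,\frac{1-v}2,\frac{1-v}2)$ have densities in $\mathcal G$ whose difference is $2y^{2s+1}-y^s$.

Let $r=\lceil9\theta\rceil$. For $1\le i\le r$, set $s_i=1+i/r$ and $c_i=\prod_{l\ne i}s_l/(s_l-s_i)$. Then

$$|c_i|\le\frac{(2r)^{r-1}}{(i-1)!\,(r-i)!}\le e^{4r}.$$

Let $X$ be a sum of independent exponential variables with rates $s_i$. The formula for its distribution gives

$$J(y):=1-\sum_ic_iy^{s_i}=\mathbb P(X\le-\log y)\in[0,1],\qquad\int_0^1J=\mathbb Ee^{-X}\le(2/3)^r.$$

Collecting signs, write $\sum_ic_i(2y^{2s_i+1}-y^{s_i})=A(g^+-g^-)$, with $g^\pm\in\mathcal G$ and $A=\sum|c_i|\le e^{50\theta}$. Then $\int\rho=0$ and $\rho(y)=2yJ(y^2)-J(y)$. Hence $|\rho|\le2$ and $\int\rho^2\le2\int|\rho|\le4(2/3)^r\le e^{-2\theta}$. ∎

### Proof of Theorem 3: lower bound

By passing to subsequences, assume that $\varepsilon_{\min}\Lambda D$ is bounded and that $\lambda/n^2$ is either bounded away from zero or tends to zero. We construct sources whose corpora have $\mathrm{TV}\to0$ and whose shares are

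$$1\quad\text{and}\quad\tanh^2u+o(1),\qquad u=O\big(\sqrt{\varepsilon_{\min}\Lambda D}\big).\tag{6}$$

Together with (3), this proves both negative assertions.

In the first case $\Lambda D\asymp n^2$, and the pair in Theorem 1 suffices. Assume henceforth that $\lambda=o(n^2)$. Then $H\to\infty$ and $D=\log\lambda+\sqrt{\lambda/H}=o(\ell)$. Probabilities and norms below are under $\mathbb P_0$.

*Step 1: matching moments.* Let $M=2C_0+32$, and let $M'\ge1$ be a large absolute constant. Set

$$d=\lceil M'D\rceil,\qquad a=d/\Lambda,\qquad k=(M+11)d.$$

Then $a\to0$, $na^2=d^2/\ell=o(d)$ and $\varepsilon_{\min}/a\to0$. Take $\nu_\pm$ from Lemma 1 with $s=\varepsilon_{\min}$; its $u$ satisfies (6).

In source $\pm$, a document is *plain* with probability $1-1/d$. It then draws $\varepsilon\sim\nu_\pm$, with zero meaning human, and uses $P_t\equiv(\frac12,\frac12)$. Otherwise it has one of $d$ equally likely *steered* types. Type $i$ has retention $b_i=a(d+i)/(2d)\in[a/2,a]$. The shares are as in (6).

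For $0\le j\le d$, define

$$Q_j(x)=\prod_{i\le j}\frac{x-b_i}a,\qquad S_{j,t}=\Big(1-\frac1d\Big)\int Q_j(x)\prod_{s\le t}\{1+x\xi(Y_s)\}\,(\nu_+-\nu_-)(dx).$$

We have $S_{j,0}=0$. For $j<d$, the identity $xQ_j=aQ_{j+1}+b_{j+1}Q_j$ gives

$$S_{j,t}=S_{j,t-1}+(aS_{j+1,t-1}+b_{j+1}S_{j,t-1})\,\xi(Y_t).\tag{7}$$

By (5), all partial sums of $\xi(Y_t)$ have absolute value at most $3\Lambda$, except with probability $2N^{-4}$. Work on this event. For complex $x$, $|1+x\xi|\le\exp(\xi\operatorname{Re}x+|x|^2/2)$. On the circle $|x|=ea$, the integrand of $S_{d,t}$ therefore has modulus at most

$$(e+1)^d\exp(3ed+e^2na^2/2)\le e^{10d}.$$

Its Taylor terms through degree $k$ integrate to zero. By Cauchy's estimate, the remaining terms sum to at most $e^{10d-k}$ on $[0,a]$. Hence

$$\max_t|S_{d,t}|\le e^{-Md}.\tag{8}$$

*Step 2: target discrepancies.* Given numbers $\theta_0,\dots,\theta_{d-1}\ge d$, take $(g_j^\pm,A_j,\rho_j)$ from Lemma 3. Define martingales by $m_{d,t}=S_{d,t}$ and, for $j<d$, by $m_{j,0}=0$ and

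$$m_{j,t}=m_{j,t-1}+v_{j,t}\,\rho_j(Y_t),\qquad v_{j,t}=a\,m_{j+1,t-1}+b_{j+1}m_{j,t-1}.\tag{9}$$

In Step 5 we choose the $\theta_j$ so that $\sum_j\theta_j\ge4\lambda$ and, except with probability $O(dN^{-4})$,

$$A_j\,(|m_{j,t}|+|m_{j+1,t}|)\le e^{-15d}\qquad\text{for all }j<d,\ t\le n.\tag{10}$$

*Step 3: steering the NTPs.* For $1\le i\le d$ and $0\le j<d$, put

$$\Gamma_{ij}=\mathbf 1\{i\le j+1\}\prod_{l\le j+1,\ l\ne i}\frac a{b_i-b_l}.$$

These are scaled divided-difference weights, so $\sum_iQ_l(b_i)\Gamma_{ij}=\mathbf 1\{l=j\}$. Each nonzero entry has modulus $(2d)^j/\{(i-1)!(j+1-i)!\}\le e^{4d}$.

Let $U^\pm_{i,t}$ be the joint density of type $i$ and the first $t$ pivots in source $\pm$, so $U^\pm_{i,0}=d^{-2}$. At position $t$, put $c_{ij}=-\Gamma_{ij}v_{j,t}A_j/b_i$, a function of the earlier pivots. Type $i$ draws its NTP so that a retained pivot has density

$$f^\pm_{i,t}=g_0+\sum_j\frac{|c_{ij}|}{U^\pm_{i,t-1}}\big(g_j^{\pm\operatorname{sgn}c_{ij}}-g_0\big).$$

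This lies in $\mathcal G$ provided $\sum_j|c_{ij}|\le U^\pm_{i,t-1}$. If that condition fails for any type or sign, both sources stop steering and use $g_0$ from then on. Both watermarked laws are therefore in $\mathcal M$, and

$$U^\pm_{i,t}=U^\pm_{i,t-1}\big[1+b_i\{f^\pm_{i,t}(Y_t)-1\}\big].\tag{11}$$

While steering continues, $W_{i,t}=U^+_{i,t}-U^-_{i,t}$ satisfies

$$W_{i,t}=W_{i,t-1}\{1+b_i\xi(Y_t)\}-\sum_j\Gamma_{ij}v_{j,t}\,(\xi-\rho_j)(Y_t).$$

We claim that during this time

$$S_{j,t}+\sum_iQ_j(b_i)W_{i,t}=m_{j,t}\qquad(0\le j\le d).\tag{12}$$

For $j=d$ this holds because $Q_d(b_i)=0$. For $j<d$, use induction on $t$. By (7) and the recursion for $W_{i,t}$, the left side has increment $v_{j,t}\xi(Y_t)-v_{j,t}(\xi-\rho_j)(Y_t)$, which agrees with (9).

*Step 4: distance between the sources.* Members of $\mathcal G$ take values in $[0,4]$, so the variables $f^\pm_{i,t}(Y_t)-1$ are martingale differences bounded by $3$. By (5) and (11), except with probability $4dN^{-4}$,

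$$\log U^\pm_{i,t}\ge-2\log d-9a\Lambda-9na^2\ge-10d\qquad\text{for all }i,t.$$

On (10), $\sum_j|c_{ij}|\le2de^{4d-15d}\le e^{-10d}$. Thus steering stops with probability $O(dN^{-4})$. When it does not stop, (12) with $j=0$ shows that the two document densities differ by $m_{0,n}$.

Martingale increments are orthogonal, and $L^2$ norms of martingales increase with time. Hence

$$\|m_{j,n}\|_2\le a\sqrt n\,e^{-\theta_j}\big(\|m_{j+1,n}\|_2+\|m_{j,n}\|_2\big).$$

As $a\sqrt n\le d\le\theta_j$, this yields $\|m_{j,n}\|_2\le e^{-\theta_j/2}\|m_{j+1,n}\|_2$. Also $\|m_{d,n}\|_2\le2(1+a^2)^{n/2}\le e^d$. Therefore $\|m_{0,n}\|_2\le e^dN^{-2}$.

Each document density has $L^2$ norm at most $(1+9a^2)^{n/2}\le e^d$. By Cauchy–Schwarz, the event that steering stops contributes $O(e^d\sqrt d\,N^{-2})$ to their $L^1$ distance. Since $d=o(\lambda)$, the whole distance is at most $N^{-2+o(1)}$. The corpora thus have $\mathrm{TV}\le N^{-1+o(1)}$.

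*Step 5: choosing the accuracies.* There are two cases.

*Case $\lambda\le n^{1/4}$.* Starting from $\alpha_d=Md$, define downward

$$\theta_j=\frac{\alpha_{j+1}}{2C_0},\qquad\alpha_j=\alpha_{j+1}+\min\Big\{\frac{\theta_j}2,\frac{\log n}8\Big\}.$$

Stop the martingales when first some $|m_{j,t}|$ exceeds $e^{-\alpha_j}$. Through that time, $|v_{j,t}|\le2ae^{-\alpha_{j+1}}$. For each $j<d$, Freedman's inequality with $x=4\lambda$ bounds the stopped martingale by

$$e^{-\alpha_{j+1}}\big(6de^{-\theta_j}+16a\lambda\big)\le e^{-\alpha_j},$$

except with probability $2N^{-4}$. Here we used $a\sqrt{n\lambda}=d\le\theta_j$ and $a\lambda=O(\lambda/\sqrt n)=O(n^{-1/4})$. On these events and (8), the martingales are never stopped. The left side of (10) is then at most $2e^{-\alpha_{j+1}/2}\le e^{-15d}$.

Each step of the recursion either multiplies $\alpha$ by $1+1/(4C_0)$ or adds $\frac18\log n$. Once a step is additive, all later steps are. If the first $\lfloor d/2\rfloor$ steps are multiplicative, the next $\theta_j$ is at least $\{1+1/(4C_0)\}^{\lfloor d/2\rfloor}$. Otherwise $\sum_j\theta_j\ge c\,d^2\log n$ for an absolute $c>0$. Since $d\ge M'\log\lambda$ and $d^2\ge M'^2\lambda/(3\log n)$, both bounds exceed $4\lambda$ when $M'$ is large.

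*Case $\lambda>n^{1/4}$.* Here $d\ge n^{1/9}$. Put $B=e^{H/8}$ and

$$\theta_j=d+(d-1-j)H/(8C_0).$$

Then $A_j\le e^{C_0d}B^{d-1-j}$, and $\sum_j\theta_j\ge d(d-1)H/(16C_0)\ge4\lambda$ when $M'$ is large.

The variables $z_t=\max_j|\rho_j(Y_t)|\in[0,2]$ are independent with mean at most $de^{-d}$. By convexity,
$$\mathbb E_0\exp\Big(\frac d4\sum_tz_t\Big)\le(1+de^{-d/2})^n\le2.$$
Hence $\sum_tz_t\le16\lambda/d$, except with probability $2N^{-4}$.

Let $\Psi_t=\max\{e^{-Md},\max_{j<d}B^{d-j}|m_{j,t}|\}$. On (8), the recursion (9) gives $\Psi_t\le\Psi_{t-1}(1+2aBz_t)$. On both events,

$$\Psi_t\le\exp(-Md+32B\lambda/\Lambda)\le e^{-(M-1)d}.$$

For the last inequality, use $d\ge\sqrt{\lambda/H}$ and

$$\Lambda/\sqrt\lambda=\sqrt{\min(n,n^2/\lambda)}\ge e^{H/6}\ge32B\sqrt H.$$

The left side of (10) is now at most $2e^{-(M-1-C_0)d}\le e^{-15d}$. ∎

### Proof of Theorem 3: upper bound

Raising $\varepsilon_{\min}$ shrinks $\mathcal M$. It therefore suffices to take $\varepsilon_{\min}=K/(\Lambda D)$, with $K\ge1$ fixed, and show that $\limsup R(\mathcal M)$ tends to zero as $K\to\infty$.

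Let $c>0$ be a small constant depending only on $\delta$. Put $d=\lfloor cD\rfloor$ and $a=6d/(c_1\Lambda)\le1$. Take $q$ and its roots $x_j$ from Lemma 1 with $(s,k)=(\varepsilon_{\min},d)$. Then $s\le a/2$ and $u\ge d\sqrt{s/a}\ge c'\sqrt K$, where $c'>0$ does not depend on $K$.

*The score.* Apply Lemma 2 to the first $n_1=\lceil n/2\rceil$ pivots. From the rest form $d$ consecutive blocks of length $m=\lfloor n/(2d)\rfloor\ge n/(4d)$. For $1\le j\le d+1$, define recursively

$$\tau_j^\delta=12^{-d}\prod_{i<j}(1+r_i/x_i)^{-1},\qquad r_j=\min\{2,(m\tau_j)^{-1/2}\}.$$

Set

$$X_j=1-\frac{\#\{t\text{ in block }j:Y_t\le\tau_j\}}{m\tau_j},\qquad\phi_1=\prod_{j\le d}\Big(1-\frac{X_j}{x_j}\Big),\qquad\phi=\phi_0\phi_1.$$

Then $\mathbb E_0\phi=1$. By (4), $X_j$ is the sum of a term in $[\varepsilon(1-\tau_j^\delta),\varepsilon]$ and a martingale term of variance at most $1/(m\tau_j)$. Its definition also gives $\mathbb E|X_j|\le2$. Thus, conditionally on the past before block $j$,

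$$|\mathbb EX_j-\varepsilon|\le\varepsilon\tau_j^\delta,\qquad\mathbb E|X_j|\le\varepsilon+r_j,\qquad\|X_j\|_2\le\varepsilon+r_j\tau_j^{-1/2}.\tag{13}$$

*Bias.* Replace the $X_j$ by $\varepsilon$ one at a time, starting from the last. By (13) and Lemma 1,

$$\big|\mathbb E[\phi_1\mid\mathcal F_{n_1}]-q(\varepsilon)\big|\le q(-\varepsilon)\sum_{j\le d}\tau_j^\delta\prod_{i<j}(1+r_i/x_i)\le d\,2^{-d}e^{3d\varepsilon/a}.$$

Since $\mathbb E[\phi_0\mid\mathcal F_0]\le e^{-6d\varepsilon/a}$, we obtain $|\mathbb E_G\phi|\le1/\cosh2u+d\,2^{-d}$.

*Variance.* The same bounds give, for every $\varepsilon\in[0,1]$,

$$\mathbb E[\phi^2\mid\mathcal F_0]\le N^{1/4}\,6^{2d}\prod_{j\le d}(1+r_j/x_j)^2\tau_j^{-1}\le N^{1/4}\tau_{d+1}^{-(d+1)}.$$

Write $t_j=\log(1/\tau_j)$. We show that $(d+1)t_{d+1}\le\lambda/2$.

Suppose first that $D\le2\log\lambda$. We have $r_j/x_j\le(m\tau_j)^{-1/2}\Lambda D\le\lambda^2\tau_j^{-1/2}$. Consequently $t_{j+1}\le t_j+\delta^{-1}(t_j/2+3\log\lambda)$. As $1+1/(2\delta)\le1/\delta$, this gives

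$$t_{d+1}\le\delta^{-d}(3d/\delta+6\log\lambda).$$

For small $c$ we have $\delta^{-d}\le\sqrt\lambda$, which proves the claim.

Suppose instead that $D>2\log\lambda$, so $D^2\le4\lambda/H$. Since $r_j\le2$ and $\Lambda\le e^HD$,

$$\delta t_{d+1}\le\log\{12^dq(-2)\}\le d\log(264/a)\le d\{H+\log(22/c)\}.$$

Hence $(d+1)t_{d+1}\le8\delta^{-1}c^2\{1+\log(22/c)\}\lambda\le\lambda/2$ for small $c$.

In both cases $\mathbb E\phi^2\le N^{3/4}$. By (2), $\limsup R(\mathcal M)\le1/\cosh(2c'\sqrt K)$. ∎

### Proof of Proposition 1

*Lower bound.* Suppose $\varepsilon_{\min}\Lambda\lambda$ is bounded along a subsequence. Use the constant NTP $P=(\frac12,\frac12)$, and let $v=\chi^2(F_{1,P}\|F_0)$. Draw $\varepsilon\sim\nu_\pm$ from Lemma 1 with $s=\varepsilon_{\min}$, $a=\sqrt{\lambda/(vn)}$ and $k=\lceil8\lambda\rceil$. By orthogonality, the squared $L^2(\mathbb P_0)$ distance between the document densities is

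$$\sum_{j>k}\binom njv^j\Big(\int x^j\,d(\nu_+-\nu_-)\Big)^2\le\sum_{j>k}\frac{\lambda^j}{j!}=O(N^{-8}).$$

The shares differ by $\operatorname{sech}^2u$, where $u=O(\sqrt{\varepsilon_{\min}\Lambda\lambda})$ is bounded. Apply (3).

*Upper bound.* As before, take $\varepsilon_{\min}=K/(\Lambda\lambda)$. Condition on $\mathcal F_0$ and all generated tokens. The NTPs are then fixed, and the joint law of the key draws factorizes, so the pivots are independent. The proof of Lemma 2 applies under this conditioning. It also shows that $\sigma_t=Y_t-\mathbb E_0Y_t\in[-1,1]$ has mean $\mu_t\in[\Delta_0\varepsilon,\varepsilon]$.

Use $\phi_0$ on the first $\lceil n/2\rceil$ pivots, leaving $m\ge n/3$. Put $d=\lfloor\lambda/30\rfloor$, $a=6d/(c_1\Lambda)$ and $r=d/(ma)\le\frac13$. Take $q$ of degree $d$ from Lemma 1 with $s=\Delta_0\varepsilon_{\min}/2$, so that $u\ge c'\sqrt K$.

Let $\nabla_j$ be the $j$th forward difference at zero of $i\mapsto q(i/m)$. Let $\Sigma_j$ be the $j$th elementary symmetric polynomial in the last $m$ values $\sigma_t$. Define $\phi_1=\sum_{j\le d}\nabla_j\Sigma_j$. By Newton's formula, $\mathbb E\phi_1=\mathbb Eq(Z/m)$, where $Z$ is a sum of independent $\mathrm{Bern}(\mu_t)$ variables. In particular, $\mathbb E_0\phi_1=1$.

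Since $|q|\le1$ on $[0,s]$, Lemma 1 and Chernoff's bound give, for a watermarked document,

$$|\mathbb E\phi_1|\le\mathbb P(Z<ms)+\frac{\mathbb Ee^{3rZ}}{\cosh2u}\le e^{-m\Delta_0\varepsilon_{\min}/8}+\frac{e^{6d\varepsilon/a}}{\cosh2u}.$$

The assumption $\lambda\le n^{1/3}$ gives $m\varepsilon_{\min}\ge K/3$. Thus $|\mathbb E_G\phi_0\phi_1|\le e^{-\Delta_0K/24}+1/\cosh(2c'\sqrt K)$.

For the variance, $\nabla_j=m^{-j}q^{(j)}(x)$ for some $x\in[0,a]$. Since $|q|\le22^d$ on the complex disc of radius $2a$, Cauchy's estimate gives $|\nabla_j|\le22^dr^j$. Cauchy's formula for $\prod_t(1+z\sigma_t)$ on $|z|=r$ gives $\|\Sigma_j\|_2\le r^{-j}e^{d\varepsilon/a+mr^2/2}$. As $mr^2\le\lambda/12$,

$$\mathbb E(\phi_0\phi_1)^2\le(d+1)^2\,22^{2d}N^{1/3}=o(N).$$

Apply (2) and let $K\to\infty$. ∎
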